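# Counting with Few Fingers to Spare: Neural Timers Optimal up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A *neural timer* is a network of memoryless excitatory and inhibitory neurons whose output fires for $t$ rounds after each spike of its input. Hitron and Parter [ESA'19] showed that the optimal size of a deterministic timer is $\Theta(\log t)$. If the output may last up to $2t$ rounds, and the response to a spike may fail with probability $\delta$, their bound becomes $\Theta(\min\{\log t,\log\log 1/\delta\})$.

We determine these sizes up to an *additive* constant, together with their dependence on the accuracy. Let $\varepsilon\in(0,1]$ and $\delta\le 1/10$. Suppose that after any given spike the output must fire for $t$ rounds and must stop within $(1+\varepsilon)t$ rounds, each with probability $1-\delta$. Then the optimal number of auxiliary neurons is
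$$\log_2\min\{t,\ \varepsilon^{-2}\ln(1/\delta)\}\pm O(1).$$
The construction has at most one spiking neuron, and its deterministic version is an exact timer with $\log_2 t+O(1)$ threshold gates. Its main component is a binary register that spends one neuron per bit and is incremented in eight rounds, although no neuron can both excite and inhibit. Four neurons have incoming weights exponential in the network size. The lower bound allows arbitrary weights and any number of spiking neurons.

We also treat timers that must stop on time for all spikes in a window of $H\ge 3t$ rounds simultaneously. The same formula then holds with $\delta t/H$ in place of $\delta$.

## 1 Introduction

A nervous system keeps track of intervals that are much longer than the activity of any one of its cells. Spiking neural networks [Maa97] give a simple setting in which to ask what this ability costs. The network runs in synchronous rounds, and each neuron decides whether to fire, deterministically or at random, from the spikes of the previous round alone. Every neuron is either excitatory or inhibitory, a restriction known as *Dale's law*. The cost of a network is its number of auxiliary neurons.

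Hitron and Parter [HP19] found the cost of measuring time in this model up to constant factors. Since $N$ neurons have $2^N$ firing patterns, such a factor hides a polynomial gap in what a given population can do. For instance, their bounds leave the longest interval that $N$ threshold gates can measure anywhere between about $2^{N/3}$ and $2^N$. In this paper we remove these factors.

### 1.1 The Cost of Measuring Time

All logarithms denoted by $\log$ are binary. We study the following problem from [HP19].

> **Neural timer.** The network has an input neuron $x$ and an output neuron $y$. Whenever $x$ fires, $y$ should fire in the next $t$ rounds, and should then fall silent unless $x$ has fired again.

The deterministic timer of [HP19] spends three neurons on each bit of $t$. We show that one is enough.

**Theorem 1 (Deterministic Timers).** *For every integer $t\ge1$ there is a deterministic neural timer with at most $\log t+43$ auxiliary neurons. Every deterministic neural timer has at least $\log t$ auxiliary neurons.*

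The lower bound is the pigeonhole argument of [HP19]. The obstacle to matching it is Dale's law. An increment is not a monotone operation, so it seems to need every bit in both an excitatory and an inhibitory copy. We instead store half of the bits in self-inhibiting neurons, which show their bit and its complement in alternate rounds. The two halves of the register then take turns rewriting each other.

**How Much Does Randomness Save?** In a *$(t,\varepsilon,\delta)$-timer*, the output fires for $t$ rounds after any given spike with probability $1-\delta$. With probability $1-\delta$ it is also silent once $(1+\varepsilon)t$ rounds have passed, until the next spike (Definition 2). For $\varepsilon=1$, the main result of [HP19] is that the optimal size is $\Theta(\min\{\log t,\log\log1/\delta\})$. Their network has three modules, each with at least three neurons per bit. Their lower bound proof gives $\log\log1/\delta-\log\log\log1/\delta-O(1)$ for large $t$. Our main result is the following pair of bounds, in which
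$$M=\min\{t,\ \varepsilon^{-2}\ln(1/\delta)\}.$$

**Theorem 2 (Upper Bound for Randomized Timers).** *For every integer $t\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/10]$, there is a $(t,\varepsilon,\delta)$-timer with at most $\log M+53$ auxiliary neurons. At most one of its neurons is a spiking neuron.*

**Theorem 3 (Lower Bound for Randomized Timers).** *In the same range of parameters, every $(t,\varepsilon,\delta)$-timer has at least $\log M-13$ auxiliary neurons. This holds even without Dale's law.*

Thus for large $t$ the optimal size is $2\log1/\varepsilon+\log\log1/\delta\pm O(1)$. In general, randomness saves
$$\max\Big\{0,\ \log\frac{\varepsilon^2t}{\ln(1/\delta)}\Big\}\pm O(1)$$
neurons. It saves more than a constant exactly when the slack $\varepsilon t$ is much larger than $\sqrt{t\ln(1/\delta)}$.

**Long Time Windows.** The definition in [HP19] asks for the stopping guarantee simultaneously throughout $\mathrm{poly}(t)$ rounds, whereas the probability analysis there follows a single spike. We settle the simultaneous version as well (Definition 3).

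**Theorem 4 (Timers for a Time Window).** *Let $t,\varepsilon,\delta$ be as above, let $H\ge3t$, and put $M_H=\min\{t,\ \varepsilon^{-2}\ln(H/(t\delta))\}$. The smallest $(t,\varepsilon,\delta)$-timer for a window of $H$ rounds has between $\log M_H-14$ and $\log M_H+53$ auxiliary neurons.*

For $H=t^2$, $\varepsilon=1$ and $\delta=1/10$, this is $\log\log t\pm O(1)$. The $O(\log\log1/\delta)$ bound of [HP19] must therefore be read as a guarantee for each spike separately, which is the guarantee of Theorem 2.

**Remark.** We have not optimized the additive constants, and for small $t$ the deterministic timer of [HP19] is smaller than ours. That timer also has constant weights. In our networks of size $N$ the weights are integers of magnitude $O(N)$, except for those entering four neurons, which can be $2^{O(N)}$.

**Additional Related Work.** Lynch and Wang [LW19] built counters with two neurons per bit. We borrow from them the parallel computation of carries by threshold gates, and the use of a self-inhibiting neuron as a toggle. Without Dale's law, $N$ threshold gates can cycle through all $2^N$ patterns [CG12, MGB17]. The usual way of imposing the law doubles the size. Moreover, our randomized timer needs a count that can be paused, which a long cycle alone does not provide. For general Boolean gates of fan-in two, Casadei et al. [CCDM26] give a serial countdown on $q$ bits with $q+O(\log q\log\log q)$ gates.

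The sampling rule behind Theorem 2 is to count $O(\varepsilon^{-2}\log1/\delta)$ successes of a biased coin. It appears in the work of Nelson and Yu [NY22] on approximate counting, whose upper and lower space bounds differ by a factor of at most $3+o(1)$. Our contribution on this side is the neural implementation with constant overhead.

Theorem 3 rests on a bound for exit times of Markov chains. Aldous and Shepp [AS87] proved that in continuous time, the exit time from $n$ states has variance at least its squared mean divided by $n$. This does not constrain a timer, whose variance may come entirely from the failure event. We follow Norris, Peres and Zhai [NPZ14] in conditioning on the loop erasure of the trajectory. They use this to bound point probabilities for reversible chains, while we bound a tail from below for arbitrary chains.

### 1.2 Preliminaries

**Networks.** We use the model of [HP19]. Each ordered pair of neurons has a weight $w(z',z)$, and each non-input neuron has a threshold $b(z)\ge0$. The outgoing weights of an *excitatory* neuron are nonnegative, and those of an *inhibitory* neuron are nonpositive. The input $x$ has no incoming edges. All neurons other than $x$ and $y$ are *auxiliary*.

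**Dynamics.** Let $z^\tau\in\{0,1\}$ indicate that $z$ fires in round $\tau$, and put
$$\mathrm{pot}(z,\tau)=\sum_{z'}w(z',z)\,(z')^{\tau-1}-b(z).$$
A *threshold gate* fires iff its potential is nonnegative. A *spiking neuron* fires with probability $1/(1+e^{-\mathrm{pot}(z,\tau)})$, using fresh randomness. All non-input neurons are silent in round $0$. The firing sequence of $x$ is arbitrary but fixed in advance.

**Twins and Conjunctions.** *Twins* $z^+,z^-$ are two threshold gates with the same incoming weights and threshold, the first excitatory and the second inhibitory. Suppose a gate should fire when $i$ given excitatory neurons all fired and certain inhibitory neurons did not. We give it weights $1$ from the former, weights $-1$ from the latter, and threshold $i$.

## 2 Deterministic Neural Timers with One Neuron per Bit

**Definition 1 (Deterministic Timer).** A deterministic neural timer with parameter $t$ is a network of threshold gates in which $y^\tau=1$ iff $x$ fired in one of the rounds $\tau-t,\dots,\tau-1$.

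**Lower Bound (Pf. of Thm. 1).** Let $x$ fire only in round $0$. If the auxiliary neurons had the same pattern in two of the rounds $1,\dots,t$, the execution would be periodic and $y$ would never stop. Hence there are at least $t$ patterns. ∎

The matching network consists of a register and a controller of constant size. We describe it in a form that also serves Section 3.

### 2.1 The Register

The register has excitatory threshold gates $e_1,\dots,e_n$ and inhibitory threshold gates $h_1,\dots,h_n$. We write $e,h\in\{0,1\}^n$ for their firing patterns, and put $K=2n$.

For $z\in\{0,1\}^n$ and a bit $s$, let $\mathrm{run}_s(z)$ be the length of the longest prefix of $z$ whose entries all equal $s$. Let
$$S_j(z)=z_j+2\sum_{i<j}z_i\in[0,K-1].$$
For $g\in\{0,1\}$ we have
$$j\le \mathrm{run}_0(z)+g\iff S_j(z)\le g,\qquad j\le \mathrm{run}_1(z)+g\iff S_j(z)\ge 2j-1-g. \tag{1}$$

**Weights.** The weights inside the register are chosen so that $e_j$ and $h_j$ receive the inputs
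$$F(e_j)=Ke_j-S_j(h),\qquad F(h_j)=S_j(e)-Kh_j .$$
These weights obey Dale's law, and $|F|\le K$. Every register neuron has threshold $K+2$.

A *command* assigns an integer $\theta(z)\in[-K,K+1]$ to each register neuron $z$. An excitatory neuron *carries* this command if its weight to each $z$ is $K+2-\theta(z)$. If it is the only carrier that fires in some round, then $z$ fires in the next round iff $F(z)\ge\theta(z)$. In particular, a command with values in $\{-K,K+1\}$ *loads* any prescribed pattern.

The command $\mathsf{Hold}$ has $\theta(e_j)=1$ and $\theta(h_j)=0$. Since $0\le S_j\le K-1$, it preserves $e$ and complements $h$. For $g\in\{0,1\}$ we define four more commands, each of which agrees with $\mathsf{Hold}$ on one half of the register.

| Command | Changed values | Effect |
|---|---|---|
| $\mathsf E(0,g)$ | $\theta(e_j)=-g$ | $e_j$ becomes $1$ for $j\le\mathrm{run}_0(h)+g$ |
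| $\mathsf E(1,g)$ | $\theta(e_j)=K-2j+2+g$ | $e_j$ becomes $0$ for $j\le\mathrm{run}_1(h)+g$ |
| $\mathsf I(0,g)$ | $\theta(h_j)=g+1$ | $h_j$ becomes $0$ for $j\le\mathrm{run}_0(e)+g$ |
| $\mathsf I(1,g)$ | $\theta(h_j)=2j-1-g-K$ | $h_j$ becomes $1$ for $j\le\mathrm{run}_1(e)+g$ |

**Claim 1.** *Each of these commands has the listed effect, and acts as $\mathsf{Hold}$ on all other register neurons.*

*Proof.* In the four rows, the condition $F\ge\theta$ is equivalent, respectively, to:

- $e_j=1$ or $S_j(h)\le g$;
- $e_j=1$ and $S_j(h)<2j-1-g$;
- $h_j=0$ and $S_j(e)>g$;
- $h_j=0$ or $S_j(e)\ge2j-1-g$.

Now apply (1). ∎

**The Stored Value.** The register works in *phases* of eight rounds, called steps $0,\dots,7$. Step $8$ is step $0$ of the next phase. The register stores two strings $u$ and $v$. We always have $u=e$. The string $v$ equals $h$ in even steps and the complement of $h$ in odd steps. Thus $\mathsf{Hold}$ preserves both strings. The *value* of the register is
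$$C=\sum_{j=1}^n4^{j-1}(u_j+2v_j),$$
and $u_j+2v_j$ is its $j$-th *digit*.

For bits $a,s,g$, the instruction $\mathsf u[a,s,g]$ sets $u_j=a$ for all $j\le\mathrm{run}_s(v)+g$ and changes nothing else. The instruction $\mathsf v[a,s,g]$ is the same with $u$ and $v$ exchanged.

**Claim 2.** *Each of $\mathsf u[a,s,g]$ and $\mathsf v[a,s,g]$ can be executed by a single command in an even step if $a\ne s$, and in an odd step if $a=s$.*

*Proof.* In an even step $v=h$, and the next $v$ is the complement of the next $h$. So $\mathsf E(s,g)$ executes $\mathsf u[1-s,s,g]$, and $\mathsf I(s,g)$ executes $\mathsf v[1-s,s,g]$. In an odd step $\mathrm{run}_s(v)=\mathrm{run}_{1-s}(h)$, and the next $v$ equals the next $h$. So $\mathsf E(1-s,g)$ executes $\mathsf u[s,s,g]$, and $\mathsf I(s,g)$ executes $\mathsf v[s,s,g]$. ∎

**Incrementing.** Suppose that $C<4^n-1$. Then for some $k\ge0$, the digits $1,\dots,k$ equal $3$ and digit $k+1$ equals some $d\in\{0,1,2\}$. We call $d$ the *type* of $C$. The controller cannot store $k$. We therefore make sure that whenever one string is rewritten, the other one marks position $k+1$.

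**Lemma 1.** *For each $d\in\{0,1,2\}$ there is a sequence of eight commands, starting with $\mathsf{Hold},\mathsf{Hold}$, that changes every value $C$ of type $d$ into $C+1$.*

*Proof.* Write $(\alpha\alpha',\beta\beta')$ to say that $u$ starts with $k$ copies of $\alpha$ followed by $\alpha'$, and $v$ starts with $k$ copies of $\beta$ followed by $\beta'$. If $\alpha\ne\alpha'$ then $\mathrm{run}_\alpha(u)=k$, also when $k=0$, and likewise for $v$. The table lists the instructions and their results. All other steps use $\mathsf{Hold}$.

| | $d=0$ | $d=1$ | $d=2$ |
|---|---|---|---|
| start | $(10,10)$ | $(11,10)$ | $(10,11)$ |
| step 2 | | $\mathsf u[0,1,0]$: $(01,10)$ | $\mathsf v[0,1,0]$: $(10,01)$ |
| step 3 | $\mathsf u[1,1,1]$: $(11,10)$ | | |
| step 4 | $\mathsf u[0,1,0]$: $(01,10)$ | $\mathsf v[1,0,1]$: $(01,11)$ | $\mathsf u[1,0,1]$: $(11,01)$ |
| step 5 | $\mathsf v[0,0,0]$: $(01,00)$ | $\mathsf v[0,0,0]$: $(01,01)$ | $\mathsf u[0,0,0]$: $(01,01)$ |
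| step 7 | | $\mathsf u[0,0,1]$: $(00,01)$ | |

Every instruction has the parity required by Claim 2. Every instruction refers to a run of length exactly $k$, so the positions beyond $k+1$ never change. At the end, the digits $1,\dots,k$ equal $0$ and digit $k+1$ equals $d+1$. ∎

**Reading the Type.** Define
$$G_1=\sum_{j=1}^n3^{n-j}(2u_j-v_j-1),\qquad G_2=\sum_{j=1}^n3^{n-j}(u_j-2v_j+1).$$

**Claim 3.** *If $C$ has type $d$, then $G_1\ge1$ iff $d=1$, and $G_2\ge1$ iff $d\ne2$.*

*Proof.* For the digits $0,1,2,3$, the bracket in $G_1$ equals $-1,1,-2,0$, and the bracket in $G_2$ equals $1,2,-1,0$. In both sums the first $k$ terms vanish, and term $k+1$ has absolute value at least $3^{n-k-1}$. The later terms total at most $3^{n-k-1}-1$ in absolute value. Both sums are therefore nonzero integers with the sign of term $k+1$. ∎

### 2.2 The Timer Network

The network $\mathsf{Timer}(m,r)$ has parameters $m\ge1$ and $r\in\{0,\dots,7\}$. Its register uses the least $n\ge1$ with $2^{2n-1}\ge m$, so that $2n<\log m+3$. It also has the following neurons.

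- Twins $x^\pm$, which fire one round after $x$.
- An excitatory *coin* neuron $\rho$ with no incoming edges, to be specified later, and twins $\rho^\pm$, which fire one round after $\rho$.
- Twins $q_1^\pm$ with weights $2\cdot3^{n-j}$ from $e_j$ and $-3^{n-j}$ from $h_j$, and threshold $1+\sum_j3^{n-j}$.
- Twins $q_2^\pm$ with weights $3^{n-j}$ from $e_j$ and $-2\cdot3^{n-j}$ from $h_j$, weight $\sum_j3^{n-j}$ from the neuron $c_0$ below, and threshold $1$.
- Excitatory *controller* neurons $\ell_0,\dots,\ell_r$, $c_0$, $c_1$, and $c_{d,i}$ for $d\in\{0,1,2,*\}$ and $2\le i\le7$.

The number of auxiliary neurons is at most
$$2n+2+3+4+(8+2+24)=2n+43<\log m+46. \tag{2}$$

**The Controller.** The neuron $\ell_0$ fires one round after $x^+$. Every other controller neuron fires iff, in the previous round, $x^-$ was silent and its condition below held.

| Neuron | Condition |
|---|---|
| $\ell_i$ for $i\ge1$ | $\ell_{i-1}$ |
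| $c_0$ | $\ell_r\vee c_{0,7}\vee c_{1,7}\vee c_{2,7}\vee c_{*,7}$ |
| $c_1$ | $c_0\wedge\neg h_n$ |
| $c_{*,2}$ | $c_1\wedge\neg\rho^-$ |
| $c_{0,2}$ | $c_1\wedge\rho^+\wedge q_2^+\wedge\neg q_1^-$ |
| $c_{1,2}$ | $c_1\wedge\rho^+\wedge q_2^+\wedge q_1^+$ |
| $c_{2,2}$ | $c_1\wedge\rho^+\wedge\neg q_2^-$ |
| $c_{d,i}$ for $i\ge3$ | $c_{d,i-1}$ |

All of these are conjunctions, except for $c_0$. It has weight $1$ from each of its five predecessors, weight $-1$ from $x^-$, and threshold $1$. This implements its rule as long as at most one predecessor fires. The four conditions that involve $c_1$ are mutually exclusive, so by induction at most one controller neuron fires in each round.

Each $\ell_i$ carries the command that loads the value $2^{2n-1}-m$, in the representation used in even steps. The neurons $c_0,c_1$ and $c_{*,i}$ carry $\mathsf{Hold}$. For $d\in\{0,1,2\}$, the neuron $c_{d,i}$ carries the command of Lemma 1 for type $d$ and step $i$. Finally, $y$ is the OR of $x$, $x^+$ and all controller neurons. In particular, $y$ is silent until $x$ has fired.

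The *coins* of a spike of $x$ in round $\tau_0$ are the bits $\rho^{\tau_0+r+3+8i}$ for $i=0,1,\dots$. Let $J(\tau_0)$ be the number of these coins up to and including the $m$-th one that equals $1$.

**Lemma 2 (Correctness).** *Let $x$ fire in round $\tau_0$, and next in round $\tau_1\le\infty$. For $\tau_0<\tau\le\tau_1$, we have $y^\tau=1$ iff $\tau-\tau_0\le 8J(\tau_0)+r+4$.*

*Proof.* The output fires in rounds $\tau_0+1$ and $\tau_0+2$ because of $x$ and $x^+$. The next spike has no effect up to round $\tau_1$, so we may ignore it. Whatever happened earlier, $\ell_0$ is the only controller neuron that fires in round $\tau_0+2$. Hence in round $\tau_0+r+3$ the neuron $c_0$ fires and the register holds $2^{2n-1}-m$.

Consider any round from then on in which $c_0$ fires, and regard it as step $0$. In this round $h=v$, so $h_n$ fires iff $C\ge2^{2n-1}$. In that case the controller falls silent and stays silent.

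Otherwise $c_1$ fires in step $1$. In that step $\rho^\pm$ show the current coin, and $q_i^\pm$ show whether $G_i\ge1$. If the coin is $0$, the chain $c_{*,2},\dots,c_{*,7}$ runs and $C$ is unchanged. If the coin is $1$, then by Claim 3 the chain for the type of $C$ runs, and by Lemma 1 the value becomes $C+1$. In both cases $c_0$ fires again in step $8$.

The value reaches $2^{2n-1}$ after exactly $J(\tau_0)$ phases. The controller is therefore active from round $\tau_0+2$ through round $\tau_0+r+3+8J(\tau_0)$, and $y$ follows it with a delay of one round. ∎

**A Matching Upper Bound (Pf. of Thm. 1).** For $t\le11$, let $x$ feed a chain of $t-1$ neurons, and let $y$ be the OR of $x$ and the chain. For $t\ge12$, write $t=8m+r+4$ with $m\ge1$ and $0\le r\le7$. Use $\mathsf{Timer}(m,r)$, where $\rho$ is a threshold gate with threshold $0$. All coins equal $1$, so $J=m$ for every spike, and Lemma 2 gives Definition 1. Since $m\le t/8$, the size is at most $\log t+43$ by (2). ∎

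## 3 Randomized Neural Timers

Let $x$ fire in round $\tau_0$. A round $\tau$ is *overdue* for this spike if $\tau>\tau_0+(1+\varepsilon)t$ and $x$ does not fire in the rounds $\tau_0+1,\dots,\tau$.

**Definition 2 (Randomized Timer).** A network is a $(t,\varepsilon,\delta)$-timer if the following hold for every input sequence and every spike in it.

- **(T1)** With probability at least $1-\delta$, the output fires in all of the $t$ rounds that follow the spike.
- **(T2)** With probability at least $1-\delta$, the output is silent in all rounds that are overdue for the spike.

There is no limit on the length of the execution.

### 3.1 Construction with $\log M+O(1)$ Neurons

**Proof of Thm. 2.** Put $\Lambda=\varepsilon^{-2}\ln(1/\delta)>2$. If $t\le600\Lambda$, the timer of Theorem 1 has at most $\log t+43\le\log M+53$ auxiliary neurons. So assume $t>600\Lambda$, in which case $M=\Lambda$. Set
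$$m=\lceil36\Lambda\rceil,\qquad \mu=\frac{m}{1+\varepsilon/3},\qquad p=\frac{8\mu}{t}.$$
Then $27\Lambda\le\mu\le m\le37\Lambda$ and $p<1/2$.

Use $\mathsf{Timer}(m,0)$, where $\rho$ is a spiking neuron with threshold $\ln(1/p-1)>0$. It fires independently with probability $p$ in every round $\tau\ge1$. By (2), the size is at most $\log(37\Lambda)+46\le\log M+53$. Now fix a spike in round $\tau_0$.

*Stopping early.* Later spikes restart the timer, so we must account for all of their runs together. Let $\tau_0<\dots<\tau_f$ be the spikes in $[\tau_0,\tau_0+t)$, and put $\tau_{f+1}=\tau_0+t$. For each $j\le f$, select the first $\lfloor(\tau_{j+1}-\tau_j)/8\rfloor$ coins of the spike $\tau_j$. These are drawn strictly between rounds $\tau_j$ and $\tau_{j+1}$. The selected coins are therefore independent, and there are at most $t/8$ of them. Their expected sum is at most $\mu$.

Suppose that $y$ is silent in some round of $(\tau_j,\tau_{j+1}]$. Lemma 2 gives $8J(\tau_j)<\tau_{j+1}-\tau_j$, so at least $m=(1+\varepsilon/3)\mu$ selected coins equal $1$. By the Chernoff bound, the latter event has probability at most $\exp(-\varepsilon^2\mu/27)\le\delta$. This proves (T1).

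*Stopping late.* If $y$ fires in an overdue round, then $8J(\tau_0)+4>(1+\varepsilon)t$. Hence fewer than $m$ of the first $\lfloor((1+\varepsilon)t-4)/8\rfloor$ coins equal $1$. Since $t>600/\varepsilon$, their expected sum $\mu'$ satisfies
$$\mu'\ge(1+\varepsilon-12/t)\,\mu\ge(1+11\varepsilon/12)\,\mu .$$
As $\varepsilon\le1$, it follows that $m\le(1-7\varepsilon/23)\mu'$. By the Chernoff bound, the probability is at most
$$\exp\big(-(7\varepsilon/23)^2\mu'/2\big)\le\exp(-\varepsilon^2\mu/27)\le\delta .$$
This proves (T2). ∎

### 3.2 A Lower Bound That Matches up to an Additive Constant

While the input is silent, the firing patterns of a network form a time-homogeneous Markov chain. This is the only property of the model that we use.

Let $X_1,X_2,\dots$ be any finite time-homogeneous Markov chain, with any initial distribution, and let $V$ be a set of states. Let
$$D=\sup\{i\ge0: X_1,\dots,X_i\in V\}$$
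be the time that the chain spends in $V$ before it first leaves.

**Lemma 3 (Exit Times).** *Let $t\ge1$, $\varepsilon>0$ and $\lambda\in(0,1)$. If $\Pr[t\le D\le(1+\varepsilon)t]\ge7/9$ and $\Pr[D>(1+\varepsilon)t]\le\lambda$, then*
$$|V|\ge\min\Big\{\frac t2,\ \frac{\ln(1/\lambda)}{7200\,\varepsilon^2}\Big\}.$$

We first express $D$ through a process with independent increments, stopped at a sum of at most $|V|$ exponential variables. We then show that $D$ can be concentrated only if this sum is. Below, $\Gamma_k$ denotes a sum of $k$ independent exponential variables of mean $1$. All compound Poisson processes start at $0$ and have positive jumps, possibly at rate zero.

**Claim 4.** *Conditioned on $1\le D<\infty$, the law of $D$ is a mixture of laws of variables $k+Z(\Gamma_k)$, where $1\le k\le|V|$ and $Z$ is a compound Poisson process independent of $\Gamma_k$.*

*Proof.* We erase the loops of the walk $X_1,\dots,X_D$. Put $\gamma_1=X_1$, and let $\gamma_{i+1}$ be the state that follows the last visit to $\gamma_i$. Stop at the state $\gamma_k$ whose last visit is at time $D$. The states $\gamma_1,\dots,\gamma_k$ are distinct, so $k\le|V|$.

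The walk consists of closed walks $\omega_1,\dots,\omega_k$, possibly of length zero, joined by the steps $\gamma_i\to\gamma_{i+1}$. Here $\omega_i$ starts at $\gamma_i$ and stays in $V_i=V\setminus\{\gamma_1,\dots,\gamma_{i-1}\}$. Conversely, every choice of such closed walks gives exactly one walk with this loop erasure. We have $D=k+\sum_i|\omega_i|$.

The *weight* of a walk is the product of its transition probabilities. The probability of following a given walk and then leaving $V$ is the product of the weights of the $\omega_i$, times a factor that depends only on $\gamma$. Condition on a sequence $\gamma$ of positive probability. Then the $\omega_i$ are independent, and each is chosen with probability proportional to its weight.

Let $Q_{i,l}$ be the total weight of the closed walks of length $l\ge1$ in $V_i$ that start at $\gamma_i$ and return to it only at their end. Put $Q_i(z)=\sum_lQ_{i,l}z^l$. Each $\omega_i$ is a unique concatenation of such walks. The total weight $\sum_{j\ge0}Q_i(1)^j$ of the choices for $\omega_i$ is finite, so $Q_i(1)<1$. For $z\in[0,1]$ we get
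$$\mathbb E\,z^{|\omega_i|}=\frac{1-Q_i(1)}{1-Q_i(z)}=\frac1{1+\psi_i(z)},\qquad\text{where }\ \psi_i(z)=\sum_l\frac{Q_{i,l}}{1-Q_i(1)}(1-z^l).$$

Let $\xi_1,\dots,\xi_k$ be independent exponential variables of mean $1$, so that $1/(1+\psi_i)=\mathbb E\,e^{-\xi_i\psi_i}$. Their sum $\Gamma_k$ is independent of the vector of ratios $\alpha_i=\xi_i/\Gamma_k$. Hence
$$\mathbb E\,z^{D-k}=\mathbb E\exp\Big(-\Gamma_k\sum_i\alpha_i\psi_i(z)\Big).$$
For fixed $\alpha$, let $Z$ make jumps of size $l$ at rate $\sum_i\alpha_iQ_{i,l}/(1-Q_i(1))$. Then $Z(s)$ has generating function $\exp(-s\sum_i\alpha_i\psi_i(z))$. Mixing over $\gamma$ and $\alpha$ proves the claim. ∎

**Claim 5.** *Let $Z$ be a compound Poisson process and let $a,w>0$. If $\Pr[a\le Z(s)\le a+w]\ge2/3$ and $s'\ge(1+10w/a)s$, then $\Pr[Z(s')>a+w]>1/3$.*

*Proof.* Call a jump *large* if it exceeds $w$, and let $Z_0$ be the process formed by the other jumps. Then $Z(s)=Z_0(s)+B_P$. Here $P$ is the Poisson number of large jumps up to time $s$, and $B_j$ is the sum of the first $j$ large jumps. The variables $Z_0(s)$ and $P$ and the sequence $(B_j)$ are independent. (If large jumps have rate zero, take $B_j=2jw$.)

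The events $A_j=\{a\le Z_0(s)+B_j\le a+w\}$ are disjoint, because $B_{j+1}-B_j>w$. Moreover, $\Pr[P=j]\le j^je^{-j}/j!\le1/e$ for $j\ge1$. Therefore
$$\frac23\le\sum_{j\ge0}\Pr[P=j]\Pr[A_j]\le\Pr[A_0]+\frac{1-\Pr[A_0]}{e}.$$
This gives $\Pr[A_0]\ge2/5$, and so $\mathbb E Z_0(s)\ge2a/5$.

The increment $Y=Z_0(s')-Z_0(s)$ is independent of $Z(s)$. Its mean is $(s'/s-1)\,\mathbb EZ_0(s)\ge4w$. Its variance is at most $w\,\mathbb EY$, since its jumps are at most $w$. Chebyshev's inequality gives
$$\Pr[Y\le w]\le\frac{w\,\mathbb EY}{(\mathbb EY-w)^2}\le\frac49 .$$
Since $Z(s')\ge Z(s)+Y$, we obtain $\Pr[Z(s')>a+w]\ge\frac23\cdot\frac59>\frac13$. ∎

**Proof of Lemma 3.** Assume $|V|\le t/2$. Write the law of $D$ as a mixture of the laws in Claim 4 and the point masses at $0$ and $\infty$. By Markov's inequality, the components that miss $[t,(1+\varepsilon)t]$ with probability above $1/4$ have total weight less than $8/9$. Those that exceed $(1+\varepsilon)t$ with probability above $9\lambda$ have total weight at most $1/9$. So some component is of neither kind, and it has the form $k+Z(\Gamma_k)$. With $a=t-k\ge t/2$ and $w=\varepsilon t$, it satisfies
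$$\Pr[Z(\Gamma_k)\notin[a,a+w]]\le\tfrac14,\qquad\Pr[Z(\Gamma_k)>a+w]\le9\lambda. \tag{3}$$

Call $s$ *good* if $\Pr[a\le Z(s)\le a+w]\ge2/3$. By the first bound in (3), $\Gamma_k$ is good with probability at least $1/4$. Let $s_0$ be the infimum of the good values, and put $R=1+20\varepsilon\ge1+10w/a$. By Claim 5, every $s'>Rs_0$ has $\Pr[Z(s')>a+w]>1/3$, and in particular is not good. Together with the second bound in (3), this yields
$$\Pr[s_0\le\Gamma_k\le Rs_0]\ge\tfrac14,\qquad\Pr[\Gamma_k>Rs_0]\le27\lambda. \tag{4}$$

Put $\kappa=k(R-1)^2=400k\varepsilon^2$. The density of $\ln\Gamma_k$ is at most $k^ke^{-k}/(k-1)!\le\sqrt{k/(2\pi)}$, by Stirling's bound. The first part of (4) therefore gives $1/4\le(R-1)\sqrt{k/(2\pi)}$, that is, $\kappa\ge\pi/8$.

Next we compare $\Gamma_k$ with $\Gamma_k/R$. The ratio of their densities at $s$ is $R^{-k}e^{(R-1)s}$. So the relative entropy of the first law with respect to the second is $k(R-1-\ln R)\le\kappa/2$. By (4), the two variables exceed $s_0$ with probabilities $p_1\ge1/4$ and $p_2\le27\lambda$, respectively. The data processing inequality gives
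$$\frac\kappa2\ge p_1\ln\frac{p_1}{p_2}+(1-p_1)\ln\frac{1-p_1}{1-p_2}\ge\frac14\ln\frac1{p_2}-\ln2 .$$
Thus $\ln(1/\lambda)\le2\kappa+\ln432$. Since $\ln432<2\pi\le16\kappa$, we conclude that
$$\ln(1/\lambda)\le18\kappa=7200\,k\varepsilon^2\le7200\,|V|\,\varepsilon^2. \qquad ∎$$

**Proof of Thm. 3.** Take a $(t,\varepsilon,\delta)$-timer with $N$ auxiliary neurons, and let $x$ fire only in round $0$. Let $X_\tau$ be the firing pattern of the non-input neurons in round $\tau\ge1$. Let $V$ consist of the $2^N$ patterns in which $y$ fires. By (T1) and (T2), each of the events $D<t$ and $D>(1+\varepsilon)t$ has probability at most $\delta\le1/10$. Lemma 3 with $\lambda=\delta$ gives $2^N\ge M/7200>2^{-13}M$. ∎

## 4 Application to Long Time Windows

**Definition 3 (Timer for a Window).** A network is a $(t,\varepsilon,\delta)$-timer *for a window of $H$ rounds* if the following hold for every input sequence.

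- Property (T1) holds for each spike up to round $H-t$.
- With probability at least $1-\delta$, the output is silent in all rounds $\tau\le H$ that are overdue for some spike.

**Upper Bound (Pf. of Thm. 4).** Use Theorem 2 with error probability $\delta t/H$. A spike that has an overdue round $\tau\le H$ is followed by more than $t$ spike-free rounds inside $[1,H]$. These stretches are disjoint, so there are at most $H/t$ such spikes. A union bound over them completes the proof. ∎

**Lower Bound (Pf. of Thm. 4).** The bound is trivial for $t=1$, so let $t\ge2$. Take a timer for the window with $N$ auxiliary neurons. Put $f=\lfloor H/(3t)\rfloor\ge1$, and let $x$ fire in the rounds $3tj$ for $0\le j<f$.

Let $L_j$ be the event that $y$ fires in all of the $\lfloor(1+\varepsilon)t\rfloor+1$ rounds after round $3tj$. The last of these rounds precedes round $3t(j+1)\le H$ and is overdue. Hence $\Pr[\bigcup_jL_j]\le\delta$. Let $W_j$ be the event that no $L_i$ with $i<j$ occurs. Then $\Pr[W_j]\ge9/10$, and the events $L_j\cap W_j$ are disjoint. So for some $j$,
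$$\Pr[L_j\mid W_j]\le\lambda:=\frac{10\,\delta}{9f}\le\frac19 .$$
Given $W_j$, the probability that $y$ is silent in one of the $t$ rounds after round $3tj$ is at most $10\delta/9\le1/9$.

Now delete the spikes after round $3tj$, which affects none of these events. The event $W_j$ is determined before round $3tj$. Conditioned on it, the firing patterns from round $3tj+1$ on form a time-homogeneous Markov chain. Applying Lemma 3 to the patterns in which $y$ fires, we get
$$2^N\ge\min\Big\{\frac t2,\ \frac{\ln(1/\lambda)}{7200\,\varepsilon^2}\Big\}.$$
Finally, $f/\delta\ge10$ implies $H/(t\delta)\le6f/\delta\le(0.9f/\delta)^2=\lambda^{-2}$. Therefore $2^N\ge M_H/14400>2^{-14}M_H$. ∎
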